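# Monotone deformations of Wishart–Laguerre ensembles: the Bessel and Gaudin–Mehta laws hold up to one random scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real, complex and quaternion $(N+\nu)\times N$ random matrices whose density is a non-increasing function of their unitarily invariant norms. No smoothness, convexity, single-trace form or moment condition is imposed. For fixed $\nu$ and $N\to\infty$, we prove that any fixed number of smallest singular values are distributed as in the Gaussian ensemble, multiplied by one independent random factor. The approximation holds in total variation, uniformly over the class. The possible hard-edge limits are therefore exactly the scale mixtures of the Bessel process. The analogous approximation holds for consecutive spacings at every index whose distance from both ends of the spectrum diverges. For log-concave densities the factor is deterministic. As a consequence, the generalised Bessel law of Akemann and Vivo persists when the Frobenius norm in their Gaussian model is replaced by any unitarily invariant norm.

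## 1 Introduction

The Wishart–Laguerre (WL) ensembles describe the matrix $W=X^\dagger X$ built from Gaussian data $X$, with Dyson index $\beta=1,2$ or $4$. Their smallest eigenvalues follow the Bessel law, and their bulk spacings follow the Gaudin–Mehta law. Empirical data often have fat tails, which led Akemann and Vivo [1] to the deformed density

$$P(X)\propto\Big(1+\frac{n\beta}{\gamma}\operatorname{Tr}V(X^\dagger X)\Big)^{-\gamma}.\tag{1.1}$$

For $V(\lambda)=\lambda$ this is a Gaussian ensemble with a random variance, and its hard edge is a Bessel process with a random scale. They argued that the resulting law is universal, and treated the bulk by a $2\times2$ surmise. Other distributions of the variance give the superstatistical models of [2].

Is the random scale an artefact of these solvable models, or is it all that a deformation can do on the microscopic level? Invariance alone cannot decide this, since it allows any joint law of the eigenvalues. We show that one further, qualitative assumption does: the density must not increase when all invariant norms of $X$ increase. Under this assumption the random scale is the only possible effect, both at the hard edge (for fixed $\nu$) and in the spacings away from the ends of the spectrum.

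Let us recall what is known. For single-trace weights, hard-edge universality goes back to [3]. It was proved for polynomial potentials at $\beta=1,4$ in [4], and for $\beta\ge1$ and polynomials with $V(s^2)$ uniformly convex in [5]. At $\beta=2$ much weaker regularity suffices [6]. Universality of a single bulk spacing is known for $\beta\geq1$ and regular $C^4$ potentials [7, 8], and bulk universality with additional smooth pair interactions was obtained in [9]. More recently, the bulk limit has been characterised by loop equations [10] and by Gibbs equations [11, 12]. These results use either a specified form of the weight or a priori information on the local density. In our class neither is available, and there need not be any limiting density.

Our starting point is a finite-$N$ inequality. It shows that the effect of a monotone weight on a fixed group of neighbouring particles is at most of order $1/\log N$. The remaining steps borrow several ideas. Log-concavity and the convex order were applied to gaps by Johnston [13]. Optimal transport was applied to the uniqueness of log-gases in [14]. Our coupling is an instance of the five gradients inequality [15]. The counting of discrepancies in the bulk adapts Liggett's argument for the exclusion process [16].

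Section 2 defines the model, states the theorems and reduces them to log-concave weights. Section 3 determines the mean positions of the particles for such weights. Section 4 treats the hard edge and the power-law ensembles, and section 5 treats the bulk. Section 6 concludes, and the coupling is constructed in an appendix.

## 2 Definition of the model and a finite-$N$ estimate for general weight

### 2.1 The ensembles and the results

Let $X$ be a real, complex or quaternion matrix of size $(N+\nu)\times N$. A norm is *invariant* if it is unchanged under left and right multiplication by unitary matrices over the same field. We call a density $P$ *monotone* if

$$P(X)\ge P(Y)\quad\text{whenever}\quad\|X\|\le\|Y\|\ \text{ for every invariant norm}.\tag{2.1}$$

Examples are:

- the density (1.1), whenever $s\mapsto V(s^2)$ is convex and non-negative;
- every invariant log-concave density;
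- the uniform law on a bounded union of invariant convex bodies;
- any density that is non-increasing in each of $\operatorname{Tr}W,\operatorname{Tr}W^2,\dots$

The class is closed under mixtures and, up to normalisation, under products.

The singular values $0<s_1<\dots<s_N$ of $X$ form a *chiral gas*, with density proportional to

$$w(s)\prod_i s_i^a\prod_{i<j}(s_j^2-s_i^2)^\beta,\qquad a=\beta(\nu+1)-1.\tag{2.2}$$

We allow all $\beta>0$ and $a\geq0$. We also consider *line gases* $x_1<\dots<x_N$, which include the eigenvalues of invariant Hermitian ensembles. Their density is proportional to

$$w(x)\prod_{i<j}(x_j-x_i)^\beta.\tag{2.3}$$

Let $G$ be the group of signed permutations for (2.2), and of permutations for (2.3). The gas is *monotone* if its Borel weight $w:\mathbb R^N\to[0,\infty]$ satisfies $w(x)\ge w(y)$ whenever $x$ lies in the convex hull of $Gy$. By Ky Fan's dominance theorem, this is (2.1) in the chiral case. In the line case it is Schur-concavity. The gas is *log-concave* if $w$ is log-concave and $G$-invariant, which implies that it is monotone.

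Two reference laws are needed. For $w(s)=e^{-|s|^2}$, Ramírez and Rider [17] proved that the rescaled smallest points converge jointly in law to a sequence $0<B_1<B_2<\cdots$. This is the Bessel process with parameters $\beta,a$, and we normalise it by $\mathbb EB_1=1$.

Next, let $(Z_1,Z_2,\dots)$ be the limit of the consecutive spacings of the circular $\beta$-ensemble, counted from a tagged particle and divided by their mean. Thus $Z_1$ has the Gaudin–Mehta law. The existence of this limit also follows from section 5.

**Theorem 1 (hard edge).** *Fix $\beta>0$ and $a\ge0$. To every monotone chiral gas one can attach a random variable $\sigma>0$, independent of $B$, such that for each $k$*

$$d_{\rm TV}\big((s_1,\dots,s_k),\ \sigma\,(B_1,\dots,B_k)\big)\longrightarrow0\qquad(N\to\infty),$$

*uniformly over all such gases. For log-concave gases one may take $\sigma=\mathbb Es_1$.*

**Theorem 2 (bulk).** *Fix $\beta>0$. To every monotone line or chiral gas $x_1<\dots<x_N$ and every index $i$ one can attach a random variable $\sigma>0$, independent of $Z$, such that for each $k$*

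$$d_{\rm TV}\big((x_{i+l}-x_{i+l-1})_{l=1}^k,\ \sigma\,(Z_1,\dots,Z_k)\big)\longrightarrow0\qquad(\min(i,N-i)\to\infty),$$

*uniformly over all such gases and all $a\geq0$. For log-concave gases one may take $\sigma=\mathbb E(x_{i+1}-x_i)$.*

In particular, the ratios $s_i/s_j$ for fixed $i,j$, and the ratios of neighbouring bulk spacings, have the same limits as in the Gaussian ensembles.

### 2.2 Blocks, smoothing and integration by parts

*Blocks.* Consecutive particles of a monotone gas form a monotone line gas. To see this, fix the other particles. The weight of the block is then $w$ times a permutation invariant log-concave function. That function collects the interaction with the other particles, the constraint of lying between them and, in the chiral case, the factors $s_i^a1_{s_i>0}$ and $(s_i+s_j)^\beta$. Integrating over the other particles preserves monotonicity.

If $w$ is log-concave, the integrand is jointly log-concave in the unordered inner and the ordered outer particles. The block is then log-concave by Prékopa's theorem. It therefore suffices to prove Theorem 2 for line gases with labels $-N,\dots,N$, at $i=0$.

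*Smoothing.* Replace $w$ by $\min(w,M)1_{|x|\le M}$, convolved with a narrow isotropic Gaussian. This preserves log-concavity. It also preserves monotonicity, because for a finite reflection group the convolution of two monotone functions is monotone [18]. The law changes arbitrarily little in total variation, and in the log-concave case so do its means.

We may thus assume that $w=e^{-\Phi}$ is smooth and positive, and that $w$ and $\nabla w$ decay rapidly. Put $f_i=\partial_i\Phi$.

*Symmetric labels.* For a chiral gas we use the labels $\pm1,\dots,\pm N$, with $x_{\pm i}=\pm s_i$ and $f_{-i}=-f_i$. In both cases, differentiating the monotonicity condition gives

$$f_i\le f_j\qquad(i<j).\tag{2.4}$$

Put $\beta_{ij}=\beta$, except that $\beta_{-j,j}=2a$ for a chiral gas. For an affine vector field $v$, integration by parts gives

$$\mathbb E\sum_iv_if_i=\operatorname{div}v+\mathbb E\sum_{i<j}\beta_{ij}\frac{v_j-v_i}{x_j-x_i}.\tag{2.5}$$

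In the chiral case $v_{-i}=-v_i$, and $\operatorname{div}v$ stands for $2\sum_{i>0}\partial_iv_i$. If $a=0$ we also require that $v_1$ vanish at $s_1=0$.

Below, $c$ and $C$ denote positive constants depending only on $\beta$ and, for chiral gases, on an upper bound for $a$. Further dependence is indicated.

### 2.3 The weight is invisible on the microscopic scale

**Proposition 3.** *For every smooth monotone gas, labelled as above, and $N\ge2p\geq2$,*

$$\mathbb E\big[(x_p-x_{-p})(f_p-f_{-p})\big]\le\frac{C_p}{\log N}.\tag{2.6}$$

*Proof.* Let $I$ be the set of labels with $|i|\le p$, and call the other labels outer. Put $L=x_p-x_{-p}$ and $y_i=x_i-|I|^{-1}\sum_{l\in I}x_l$. Then $y_p$ and $-y_{-p}$ are at least $L/(2p+1)$.

First take $v_i=y_i1_{i\in I}$. The left side of (2.5) is non-negative by (2.4). For outer $j$, since $\sum_Iy_i=0$,

$$\sum_{i\in I}\frac{y_i}{y_j-y_i}=\sum_{i\in I}\frac{y_i^2}{y_j(y_j-y_i)}\ge\frac{L^2}{(2p+1)^2y_j^2}.$$

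These sums enter (2.5) with a minus sign, and the remaining terms are bounded. Hence

$$\mathbb E\sum_{|j|>p}L^2/y_j^2\le C_p.\tag{2.7}$$

Now keep $v_i=y_i$ on $I$, and put $v_j=L/(2j)$ for outer $j$. By (2.4),

$$\sum_iv_if_i\ge\frac L2(f_p-f_{-p})\sum_{j=p+1}^N\frac1j.$$

It remains to bound the right side of (2.5) by $C_p$. The divergence and the pairs inside $I$ are bounded. For $j>p$ we have $v_j\le y_j$, so Jensen's inequality gives

$$\sum_{i\in I}\frac{v_j-y_i}{y_j-y_i}=|I|-(y_j-v_j)\sum_{i\in I}\frac1{y_j-y_i}\le|I|\,\frac{v_j}{y_j}.$$

The same bound holds for $j<-p$.

For two outer labels we use the identity

$$\frac{(j-i)^2-(y_j-y_i)\,(j^2/y_j-i^2/y_i)}{ij}=\frac{(jy_i-iy_j)^2}{iy_i\cdot jy_j}\ge0.$$

Dividing by $(j-i)(y_j-y_i)$ and summing over outer labels yields

$$\sum_{i<j}\frac{1/j-1/i}{y_j-y_i}\le\sum_{i<j}\frac{i^2/y_i-j^2/y_j}{ij(j-i)}=\sum_i\frac i{y_i}\sum_{j\ne i}\frac1{j(j-i)}.\tag{2.8}$$

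Taken over all $j\in\mathbb Z\setminus\{0,i\}$, the last sum would equal $2/i^2$. Its terms with $|j|>N$ are positive, and its terms $j=\pm l$ add up to $-2/(i^2-l^2)$. The sum over outer $j$ is therefore at most $C_p/i^2$. Note also that $i/y_i>0$.

Finally, the exceptional coefficients $\beta_{-j,j}$ only add multiples of $v_j/y_j$. Altogether, the right side of (2.5) is at most

$$C_p\Big(1+\mathbb E\sum_{|j|>p}\frac L{jy_j}\Big).$$

This is bounded by (2.7) and the Cauchy–Schwarz inequality. ∎

**Reduction to log-concave gases.** Condition on the particles with $|i|\ge p$ and, for a line gas, also on the sum of those with $|i|<p$. Let $Q$ be the conditional law that the inner particles would have if $w$ were constant. It is log-concave, and its support has diameter at most $C_pL$. The true conditional law is $wQ/Q(w)$.

A log-concave probability measure whose support has diameter $\Delta$ satisfies the Cheeger inequality [19]

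$$\int|h-Q(h)|\,dQ\le C\Delta\int|\nabla h|\,dQ.$$

By (2.4), the gradient of $\Phi$ along the support of $Q$ has length at most $C_p(f_p-f_{-p})$. Taking $h=w$ and using (2.6), we obtain the main estimate of this section:

$$\mathbb E\,d_{\rm TV}\big(wQ/Q(w),\,Q\big)\le C_p/\log N.\tag{2.9}$$

In the chiral case, $Q$ is a log-concave chiral gas of $p-1$ particles. In the line case, translating all inner particles by one independent Gaussian variable turns $Q$ into a log-concave line gas of $2p-1$ particles, with the same spacings.

Suppose that the theorems hold uniformly for log-concave gases. Let $p\to\infty$ so slowly that $C_p/\log N\to0$. Then both theorems follow in general, with $\sigma$ distributed as the $Q$-mean of $s_1$ or of $x_1-x_0$. Only the log-concave case remains to be proved.

## 3 Large-$N$ limit of the mean positions for log-concave weights

If $a=0$, we replace it by $a_N>0$, so small that the laws and the normalised means under consideration change by $o(1)$. This is harmless because the constants are uniform as $a\downarrow0$. The densities (2.2) and (2.3), extended by zero, now belong to $W^{1,1}$.

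Define

$$\mu_i=\mathbb Ex_i,\qquad g_i=\beta^{-1}\mathbb Ef_i,\qquad K_{ij}=\frac{\beta_{ij}}\beta\,\mathbb E\frac1{x_j-x_i}.$$

For a chiral gas put $g_0=0$. The sequence $g_i$ is non-decreasing, and (2.5) gives, for every deterministic sequence $\psi$,

$$\sum_i\psi_ig_i=\sum_{i<j}(\psi_j-\psi_i)K_{ij}.\tag{3.1}$$

For a chiral gas and even $\psi$, both sides vanish by symmetry.

### 3.1 Concentration and doubling

**Lemma 4.** *Let $D=x_j-x_i$ with $i<j$, and put $r=\beta(j-i)$. For a chiral gas with $i<0<j$, put instead $r=\beta(\max(|i|,j)-1)+a1_{i=-j}$. Let $\Gamma$ be a gamma variable of shape $r+1$ and mean one. Then $\mathbb E\varphi(D/\mathbb ED)\le\mathbb E\varphi(\Gamma)$ for every convex $\varphi$ on $(0,\infty)$.*

*Proof.* For $i<l<j$, the function $(x_j-x_l)(x_l-x_i)/(x_j-x_i)$ is concave on the ordered region. Grouping the factors of the density in this way, and using the factor $D^\beta$ itself, shows that the density is $D^r$ times a log-concave function.

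In the chiral case with $i<0<j$, assume $|i|\le j$ by symmetry. Use the labels $0<l<j$ with $l\ne|i|$, together with the factor $D^\beta$, or $D^a$ if $i=-j$.

By Prékopa's theorem, the ratio of the densities of $D/\mathbb ED$ and $\Gamma$ is log-concave. The set where it exceeds one is thus an interval. As the two means agree, subtracting from $\varphi$ its chord over that interval gives the claim. ∎

It follows that $D/\mathbb ED$ has bounded positive moments and variance at most $1/(r+1)$. It deviates from one by more than $\varepsilon$ with probability at most $2e^{-c_\varepsilon r}$. Its moment of order $-1-\beta/2$ is bounded if $r\ge\beta$, and that of order $-3$ is bounded if $r\ge3$. Also $1\le\mathbb ED\,\mathbb ED^{-1}\le1+1/r$, so that

$$K_{ij}=\frac{1+\epsilon_{ij}}{\mu_j-\mu_i},\qquad|\epsilon_{ij}|\le\frac C{|i-j|}+C1_{i=-j}.\tag{3.2}$$

For $z=E+\mathrm i\eta$ with $\eta>0$, put

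$$m(z)=\sum_i\frac1{\mu_i-z},\qquad t_i=\frac{\mu_i-E}\eta,\qquad q_i=\frac1{1+t_i^2},\qquad n(z)=\sum_iq_i=\eta\operatorname{Im}m(z).$$

**Lemma 5.** *For a line gas, let $\Delta_\pm=|\mu_{b\pm k}-\mu_b|$.*

*(a) If $b-2k$ and $b+k$ are labels, then $\Delta_-\le C\Delta_+$. The mirror image also holds.*

*(b) If $b\pm3k$ are labels, then $n(\mu_b+\mathrm i\Delta_+)\le Ck$.*

*For a chiral gas:*

*(c) If $2\le k\le N/6$, then $\mu_{2k}\le C\mu_k$ and $n(\mathrm i\mu_k)\le Ck$.*

*Proof.* Let $I$ be an interval of labels, and let $\bar\mu$ be the average of $\mu_i$ over $I$. Take $\psi_i=(\mu_i-\bar\mu)1_{i\in I}$ in (3.1). The left side is non-negative, and the pairs inside $I$ contribute at most $C|I|^2$. Each $j\notin I$ contributes

$$-|I|^{-1}\sum_{i<i'\in I}(\mu_{i'}-\mu_i)(K_{i'j}-K_{ij}).$$

Here $K_{i'j}-K_{ij}=\mathbb E\frac{x_{i'}-x_i}{(x_j-x_i)(x_j-x_{i'})}$. Bound this from below by Jensen's inequality for the convex function $1/(y_1y_2y_3)$, with $y_1=1/(x_{i'}-x_i)$, and use (3.2). We find

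$$\sum_{j\notin I}\ \sum_{i<i'\in I}\frac{(\mu_{i'}-\mu_i)^2}{(\mu_j-\mu_i)(\mu_j-\mu_{i'})}\le C|I|^3.\tag{3.3}$$

For (a), put $h=\lfloor(k-1)/2\rfloor$ and $I=[b-2k,b+h]$. Keep the terms with $i\le b-k$, $i'\ge b$ and $b+h<j\le b+k$. There are at least $k^3/4$ of them, and each is at least $\Delta_-^2/(\Delta_+(\Delta_-+\Delta_+))$.

For (b), take $I=[b-2k,b+2k]$. By (a), its mean positions span at most $C\Delta_+$. Keeping $i\le b$ and $i'\ge b+k$ in (3.3) bounds the contribution of $j\notin I$ to $n$ by $Ck$.

For (c), apply (a) to the positive particles, which form a line gas. This gives $\mu_{2k-1}\le C\mu_k$, and a second application gives $\mu_{2k}\le C\mu_k$. Next, the choice $\psi_i=\mu_i1_{|i|\le2k}$ in (3.1) gives

$$\sum_{0<i\le2k<j}\mu_i\,\mathbb E\frac{s_i}{s_j^2-s_i^2}\le Ck^2.$$

For $i\ge k$ the expectation is at least $c\mu_k/\mu_j^2$, again by Jensen's inequality. Hence $\sum_{j>2k}\mu_k^2/\mu_j^2\le Ck$. ∎

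### 3.2 The mean positions become asymptotically linear

**Proposition 6.** *Take a sequence of log-concave gases with $N\to\infty$, either all chiral, or all line gases with labels $-N,\dots,N$ and $\mu_0=0$. After dilating each gas and passing to a subsequence:*

*(i) $g_k-g_{-k}\to0$ for every $k$;*

*(ii) $|\mu_i|\ge c|i|$ for $2\le|i|\le N$;*

*(iii) $\mu_i\to\mu_i^*$ for every $i$, and $\mu_i^*/i\to1$ as $|i|\to\infty$;*

*(iv) for line gases, $c\le\mu^*_{b+1}-\mu^*_b\le C$ for all $b$, and $(\mu^*_{b+r}-\mu^*_b)/r\to1$ as $r\to\infty$, uniformly in $b$.*

*Proof.* Normalise provisionally by $\mu_2=1$.

*Step 1: a loop equation.* Apply (3.1) with $\psi_i=h(\mu_i)$, first for $h(x)=\eta^2/(x-z)^2$ and then for $h(x)=\eta^2/|x-z|^2$. Half the sum of all divided differences of $h$, diagonal included, equals $-\eta^2mm'$ in the first case and $-n\operatorname{Re}m$ in the second.

In both cases the divided differences are bounded by $(q_i\sqrt{q_j}+q_j\sqrt{q_i})/\eta$. By (3.2), the error is therefore at most

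$$\frac C\eta\sum_iq_i\Big(1+\sum_{j\ne i}\frac{\sqrt{q_j}}{|i-j|}\Big)\le\frac{Cn\log(2+n)}\eta.$$

Here we used $q_j\le1$ for $|i-j|\le2+n$, and the Cauchy–Schwarz inequality for the other $j$. With $\theta=\eta^2m'/n$, which has modulus at most one, the two equations combine to

$$\frac1n\sum_i(g_i-g_0)\big[(t_i-\mathrm i)^{-2}-\theta q_i\big]=-\mathrm i\eta\,m'(z)+O\Big(\frac{\log(2+n)}\eta\Big).\tag{3.4}$$

We could subtract $g_0$ because the brackets sum to zero.

Let $\kappa=\sum t_iq_i^2/\sum q_i^2$. The real part of $(\kappa-\mathrm i)$ times the bracket is $2(t_i-\kappa)q_i^2$. Indeed, the two expressions differ by a multiple of $q_i$, and both sum to zero. Along a curve with $dE/d\eta=-\kappa(z)$ we therefore have

$$\eta\frac{d}{d\eta}\operatorname{Im}m=-\frac{2\sum_{i<j}q_i^2q_j^2(g_j-g_i)(t_j-t_i)}{n\sum_iq_i^2}+O\Big(\frac{\log(2+n)}\eta\Big).\tag{3.5}$$

Every term of the double sum is non-negative.

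*Step 2: the curve stays in a cone.* Let $\eta_1=\mu_{\lfloor c_1N\rfloor}$, with $c_1$ small. For $1\le\eta\le\eta_1$, let $k=k(\eta)$ be the largest label with $\mu_k\le\eta$. Lemma 5 and the bound $n(\mathrm i\eta)\le\eta^2n(\mathrm i)$ give

$$|\mu_{\pm k}|\asymp|\mu_{\pm2k}|\asymp\eta,\qquad n(\mathrm i\eta)\asymp k,\qquad c\eta^c\le k\le C\eta^2.\tag{3.6}$$

Start the curve at $\mathrm i\eta_0$, where $\eta_0$ is a large constant. We claim that it stays in a fixed cone $|E|\le A\eta$ up to height $\eta_1$. For a chiral gas it is the imaginary axis, by symmetry.

For a line gas, suppose that $[E-\eta,E+\eta]$ contains at least three points $\mu_i$, all with $|i|\le N/10$. Let $b$ be their middle label, and let their number be $2h+1$ or $2h+2$. Lemma 5 gives $\eta\asymp\mu_{b+h}-\mu_b$, and then $n(z)\le Ch$. Since $\sum q_i^2\ge h/2$ and $\sum|t_i|q_i^2\le n/2$, we get $|\kappa|\le A$, with $A$ depending only on $\beta$.

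It remains to check the supposition inside this cone. By Lemma 5(a), doubling an interval of labels increases its length by a factor of at least $1+c$. So the points in $[-(A+1)\eta,(A+1)\eta]$ have labels $|i|\le Ck$, and the gaps meeting that interval are at most $Ck^{-c}\eta$. This suffices if $\eta_0$ is large and $c_1$ is small.

*Step 3: the forces vanish.* In the cone we have $n\asymp k$. Keeping only $-2k\le i\le-k$ and $k\le j\le2k$ in (3.5) gives

$$\eta\frac d{d\eta}\operatorname{Im}m\le-c\,(g_k-g_{-k})+C\,\frac{\log(2+\eta)}\eta.$$

Since $\operatorname{Im}m$ is positive and initially bounded, integration shows that

$$\operatorname{Im}m\le C\ \text{ on the curve},\qquad\int_{\eta_0}^{\eta_1}\big(g_{k(\eta)}-g_{-k(\eta)}\big)\frac{d\eta}\eta\le C.$$

The first bound says that $k(\eta)\le C\eta$. This proves (ii) for $|i|\le c_1N$, and hence for all $i$ by monotonicity. In particular $\eta_1\ge cN$.

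The integrand $g_{k(\eta)}-g_{-k(\eta)}$ is non-decreasing, so the second bound proves (i). It also gives $|g_i-g_0|\le C$ for $|i|\le k_1:=k(\eta_1/2)$.

*Step 4: the limit.* Pass to a subsequence along which every $\mu_i$ converges. For fixed $z$, the left side of (3.4) tends to zero. For the labels $|i|\le k_1$ this follows from (i), (ii) and dominated convergence.

The other labels have $|\mu_i|\ge cN$, so they contribute at most $C_zN^{-3}\sum_i(g_i-g_0)\mu_i$. This is $O(1/N)$, because

$$N\sum_i(g_i-g_0)\mu_i\le\sum_{i<j}(g_j-g_i)(\mu_j-\mu_i)\le CN^3.$$

The first inequality keeps only the pairs $i<0<j$. The second is (3.1) with $\psi_i=\mu_i-\bar\mu$, where $\bar\mu$ is the average over all labels.

By (ii), the functions $\operatorname{Im}m$, $m'$ and $n$ converge to the corresponding sums over $\mu_i^*$. Keeping the same names for the limits, we have

$$|m'(z)|\le C\eta^{-2}\log(2+n(z)).\tag{3.7}$$

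Integrating this bound shows that $\operatorname{Im}m(Rz)\to\rho$ as $R\to\infty$, for every $z$ and a single constant $\rho\le C$. It also gives $n(\mathrm i\eta)=\rho\eta+O(\log(2+\eta))$ for $\eta\geq1$. Comparison with $n(\mathrm i\eta)\ge c\eta^c$ shows that $\rho\ge c$.

The Poisson integrals of the measures $R^{-1}\sum_i\delta_{\mu_i^*/R}$ thus tend to a constant. So these measures tend vaguely to $\rho/\pi$ times Lebesgue measure, and $\mu_i^*/i\to\pi/\rho\asymp1$. A final dilation gives (iii).

For line gases, apply what we have proved to the blocks centred at a fixed label $b$. Their limiting slope is the same, and it is comparable to $\mu^*_{b+2}-\mu^*_b$. With Lemma 5(a), this gives the first part of (iv).

It follows that $n(z)\le C(1+\eta)$ everywhere. By (3.7), $\operatorname{Im}m(E+\mathrm i\eta)$ then converges as $\eta\to\infty$ uniformly in $E$. The argument with Poisson integrals now applies around arbitrary moving centres, which gives the second part. ∎

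## 4 Universal microscopic limit at the hard edge

The idea in this section and the next is to compare a gas with a slightly dilated second gas. We use the following coupling, constructed in the appendix.

**Lemma 7.** *Let $e^{-H}$ and $e^{-H'}$ be probability densities in $W^{1,1}$ on the same Euclidean space. There is a coupling $(x,x')$ of them such that, for every vector $e$,*

$$\mathbb E\Big[1_{e\cdot(x-x')>0}\,\big(\partial_eH(x)-\partial_eH'(x')\big)\Big]\le0.\tag{4.1}$$

### 4.1 The Bessel law

Take two sequences $s,s'$ of log-concave chiral gases with the same $N$ and $a$, normalised as in Proposition 6. Dilate $s'$ by $1+\varepsilon$ and couple the gases by Lemma 7. Constants may now depend on $\varepsilon$ and on the two sequences.

Put $u_i=s_i-s_i'$ and $\chi_i=1_{u_i>0}$. We show that $(u_i)_+\to0$ in probability for every $i$.

Let $c_{ij}^\pm=1/\big((s_i\pm s_j)(s_i'\pm s_j')\big)$, so that $c_{ij}^-\ge c_{ij}^+>0$. Then

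$$\partial_iH(s)-\partial_iH'(s')=f_i-f_i'+\frac{au_i}{s_is_i'}+\beta\sum_{j\ne i}T_{ij},$$

where all labels are positive and

$$T_{ij}=\frac{2s_i}{s_j^2-s_i^2}-\frac{2s_i'}{s_j'^2-s_i'^2}=(c_{ij}^--c_{ij}^+)(u_i-u_j)+2c_{ij}^+u_i.$$

Sum (4.1) over the first $k$ coordinate vectors. For $i,j\le k$, use the second form of $T_{ij}$ and the inequality $(\chi_i-\chi_j)(u_i-u_j)\ge0$. For $j>k$, the second form gives $\chi_iT_{ij}\ge0$ when $\chi_j=0$, and we use the first form when $\chi_j=1$. As $f_i,f_i'\ge0$, the result is

$$2\sum_{i\ne j\le k}\mathbb E\big[c_{ij}^+(u_i)_+\big]\le\sum_{i\le k}g_i'+\sum_{i\le k<j}\mathbb E\Big[\chi_j\frac{2s_i'}{s_j'^2-s_i'^2}\Big].\tag{4.2}$$

The first sum on the right tends to zero by Proposition 6(i).

For the second sum, choose $k$ such that $\lim_N\mathbb E(s'_{k+1}-s'_k)\ge1$. There are infinitely many such $k$, since the slope of $s'$ is $1+\varepsilon$. The fraction in (4.2) is at most $1/(s'_{k+1}-s'_k)$, which is then bounded in $L^{1+\beta/2}$.

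The two slopes differ, so Lemma 4 gives $\limsup_N\mathbb E\chi_j\le Ce^{-cj}$. Moreover, for large $j$ the summand is at most $C_k/j^2$ uniformly in $N$, by Proposition 6(ii), Lemma 4 and Hölder's inequality. We may therefore take the upper limit term by term.

By Hölder's inequality once more, the upper limit of (4.2) is at most $Cke^{-ck}$. Letting $k\to\infty$ shows that $\mathbb E[c_{ij}^+(u_i)_+]\to0$ for fixed $i\ne j$. Since $1/c_{ij}^+$ is tight, $(u_i)_+\to0$ in probability.

Let $S$ and $S'$ be subsequential limits of the two sequences before the dilation. We have shown that $S$ is stochastically dominated by $(1+\varepsilon)S'$. Letting $\varepsilon\to0$ and exchanging the roles of the gases shows that $S$ and $S'$ have the same law.

Now choose the Gaussian weight for $s'$. By [17], $S$ has the law of $\ell B$ for a constant $\ell$. Means converge by Lemma 4, so $\ell>0$ by Proposition 6(ii), and $\mathbb Es_1\to\ell$. Every sequence of gases thus has a subsequence along which $s/\mathbb Es_1\to B$ in law.

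To obtain total variation, note that $\partial_iH$ has mean zero. Its negative part is at most

$$\frac a{s_i}+2\beta\sum_{0<j<i}\frac1{s_i-s_j},$$

whose mean stays bounded by (3.2). Hence $\mathbb E|\partial_iH|$ is bounded for each $i$. The densities of $(s_1,\dots,s_k)$ are therefore bounded in $W^{1,1}$. Being tight, they are relatively compact in $L^1$.

As the sequence of gases was arbitrary, the convergence is uniform over the log-concave class. Together with (2.9), this proves Theorem 1. ∎

### 4.2 Generalised Bessel laws

We return to matrices, with $\beta\in\{1,2,4\}$ and $\nu$ fixed. The first consequence is that the superstatistical models exhaust the possibilities.

**Corollary 8.** *Suppose that the singular values of a sequence of monotone ensembles, divided by constants, converge in finite-dimensional distributions to a sequence of positive random variables. Then the limit has the law of $\sigma B$, with $\sigma>0$ independent of $B$. Every law of $\sigma$ occurs.*

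*Proof.* By Theorem 1, tightness of the rescaled $s_1$ implies tightness of the rescaled $\sigma$, and we pass to a subsequence. Conversely, a Gaussian matrix multiplied by an independent $\sigma>0$ has a monotone density. ∎

**Corollary 9.** *Fix $d\ge1/2$ and $\alpha>-1$. For each $N$ let $\|\cdot\|$ be any invariant norm, and let*

$$P(X)\propto\big(1+\|X\|^{2d}\big)^{-\gamma},\qquad\gamma=\frac{\beta N(N+\nu)}{2d}+\alpha+1.$$

*Let $\xi$ be independent of $B$, with density $\xi^\alpha e^{-\xi}/\Gamma(\alpha+1)$. There are constants $\ell_N$ such that, for each $k$ and in total variation,*

$$\ell_N^{-1}(s_1,\dots,s_k)\longrightarrow\xi^{-1/(2d)}(B_1,\dots,B_k).\tag{4.3}$$

*Proof.* As in [1], write $(1+t)^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty\xi^{\gamma-1}e^{-\xi(1+t)}d\xi$. By homogeneity, $X$ has the law of $\xi^{-1/(2d)}Y$, where $Y$ is independent of $\xi$ and has density proportional to $e^{-\|Y\|^{2d}}$. This density is log-concave, so Theorem 1 applies with $\ell_N=\mathbb Es_1(Y)$. ∎

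For $d=1$, (4.3) is the generalised Bessel law of [1], which therefore holds for every invariant norm. For example, at $\beta=2$ and $\nu=0$ we have $\mathbb P(B_1>y)=e^{-\pi y^2/4}$, and so

$$\mathbb P(s_1>\ell_Ny)\longrightarrow\big(1+\pi y^2/4\big)^{-(\alpha+1)}.\tag{4.4}$$

The degree $d$ does matter. The moments of the scale are $\Gamma(\alpha+1-t/(2d))/\Gamma(\alpha+1)$, and the spacing of their poles in $t$ determines $d$. The potentials $V(\lambda)=\lambda^d$ thus show that the independence of $V$ asserted in [1] does not extend to the law of the scale.

## 5 The spacing distribution in the bulk

In the bulk we compare spacings instead of positions. Take two sequences $x,y$ of log-concave line gases with labels $-N,\dots,N$, normalised as in Proposition 6. Dilate $y$ by $1+\varepsilon$ and couple the gases by Lemma 7. Primes on $f$ and $g$ refer to $y$. Put

$$u_i=x_i-y_i,\qquad\delta_l=u_{l+1}-u_l,\qquad\chi_l=1_{\delta_l>0}.$$

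Along a subsequence, $\mathbb E\chi_l\to\pi_l$ for every $l$. Our aim is to show that all $\pi_l$ vanish.

*Step 1: a balance inequality.* For a sequence $Y$, write

$$F_i^Y=\sum_{j\ne i}c_{ij}(Y_j-Y_i),\qquad c_{ij}=\frac1{(x_j-x_i)(y_j-y_i)}.$$

Then $\partial_iH(x)-\partial_iH'(y)=f_i-f_i'-\beta F_i^u$. Taking $e=e_{l+1}-e_l$ in (4.1), and using (2.4) and Proposition 6(i), we get

$$\mathbb E\big[\chi_l(F_l^u-F_{l+1}^u)\big]\le g'_{l+1}-g'_l\longrightarrow0.\tag{5.1}$$

If $Y$ is non-decreasing and $Y_{l+1}=Y_l$, then

$$F^Y_{l+1}-F^Y_l=\sum_{j\ne l,l+1}(c_{l+1,j}-c_{lj})(Y_j-Y_l),\tag{5.2}$$

and every term of this sum is non-negative.

Write $u=U-U^-$, where $U$ and $U^-$ have increments $(\delta_l)_+$ and $(\delta_l)_-$. We can apply (5.2) to $U^-$ when $\chi_l=1$, and to $U$ when $\chi_l=0$. Hence

$$\mathcal A_l:=\chi_l\big(F^{U^-}_{l+1}-F^{U^-}_l\big)\ge0,\qquad\chi_l(F^u_l-F^u_{l+1})\ge\mathcal A_l+F^U_l-F^U_{l+1}.$$

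All these terms are integrable, since the increments of $U$ and $U^-$ are bounded by those of $x$ and $y$ respectively. In the language of [16], $\mathcal A_l$ is the rate at which discrepancies of opposite sign annihilate at $l$.

Let $A_l=\liminf_N\mathbb E\mathcal A_l$. Summing (5.1) with the weights $\phi_l=(1-|l|/k)_+$ gives

$$\sum_l\phi_lA_l\le\limsup_N\sum_{i<j}(\psi_i-\psi_j)\,\mathbb E\big[c_{ij}(U_j-U_i)\big].\tag{5.3}$$

Here $\psi_i=\phi_{i-1}-\phi_i$. It equals $1/k$ for $0<i\le k$, equals $-1/k$ for $-k<i\le0$, and vanishes otherwise.

*Step 2: discrepancies force annihilation.* We claim that for each $\tau>0$ there is $c_\tau>0$, independent of $l$, such that

$$\pi_l\ge\tau\quad\Longrightarrow\quad A_l\ge c_\tau.\tag{5.4}$$

By Proposition 6(iv) and Lemma 4, we can choose $r\geq2$ and then $M$, both independent of $l$, with the following property. For $j=l+r$ and large $N$, the inequalities

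$$u_l-u_j\ge1,\qquad x_{l+1}-x_l\ge1/M,\qquad x_j-x_l\le M,\qquad y_j-y_l\le M$$

hold together with probability at least $1-\tau/2$. On this event $U^-_j-U^-_l\ge1$ and $c_{l+1,j}-c_{lj}\ge M^{-4}$. Thus $\mathcal A_l\ge\chi_lM^{-4}$ there, which proves (5.4).

*Step 3: distant pairs in (5.3).* Let $R$ be large and $j>Rk$. Pair each $i\in(-k,0]$ with $i'=i+k$. Since $U_j-U_{i'}\le x_j-x_{i'}$,

$$\begin{aligned}c_{i'j}(U_j-U_{i'})-c_{ij}(U_j-U_i)&\le(c_{i'j}-c_{ij})(x_j-x_{i'})\\&\le\frac1{y_j-y_{i'}}\Big(\frac{x_{i'}-x_i}{x_j-x_i}+\frac{y_{i'}-y_i}{y_j-y_i}\Big).\end{aligned}$$

By Proposition 6, Lemma 4 and Hölder's inequality, the mean of the right side is at most $Ck/j^2$ for large $N$, uniformly in $j$. The labels $j<-Rk$ are treated symmetrically. So the pairs with a label outside $[-Rk,Rk]$ contribute at most $C/R$.

*Step 4: the remaining pairs.* For fixed $i<j$, let $\bar\pi_{ij}$ be the average of $\pi_l$ over $i\le l<j$. Put $\vartheta=(U_j-U_i)/(x_j-x_i)\in[0,1]$. In the limit $N\to\infty$, the Cauchy–Schwarz and Markov inequalities give

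$$\mathbb E(U_j-U_i)\le C(j-i)\,\bar\pi_{ij}^{1/2},\qquad\mathbb P\big(x_j-x_i<t(j-i)\big)\le Ct.$$

Optimising over $t$ gives $\limsup_N\mathbb E\vartheta\le C\bar\pi_{ij}^{1/4}$.

Now $c_{ij}(U_j-U_i)=\vartheta/(y_j-y_i)$, and $(j-i)/(y_j-y_i)$ is bounded in $L^{1+\beta/2}$. By Hölder's inequality, (5.3) becomes

$$\sum_l\phi_lA_l\le\frac CR+C\sum_{-Rk\le i<j\le Rk}\frac{|\psi_i-\psi_j|}{j-i}\,\bar\pi_{ij}^{\,c}.\tag{5.5}$$

The sequence $\psi$ has three jumps, each of size at most $2/k$. At most $h$ pairs at distance $h$ straddle a given jump. Hence the sum in (5.5), without the factors $\bar\pi_{ij}^{\,c}$, is at most $CR$.

We use (5.5) twice. First, fix $R$, bound $\bar\pi_{ij}$ by one, and let $k\to\infty$. This gives $\sum_lA_l<\infty$. By (5.4), $\pi_l\to0$ as $|l|\to\infty$.

Consequently $\bar\pi_{ij}\to0$ as $\max(|i|,|j|)\to\infty$. Any fixed finite set of pairs contributes $O(1/k)$ to (5.5). So the sum on the right of (5.5) tends to zero as $k\to\infty$, and $\sum_lA_l\le C/R$. As $R$ is arbitrary, all $A_l$ vanish. By (5.4), so do all $\pi_l$.

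*Step 5: identification of the limit.* Let $\varepsilon\to0$ and exchange $x$ and $y$, as in section 4. This shows that any two subsequential limits of the spacing sequences have the same law. Sequences of gases of different sizes are compared by first cutting out central blocks of equal size.

The circular ensemble is covered by this statement. Its spacings are those of the line gas with weight

$$e^{-(\sum_ix_i)^2}\prod_{i<j}h(x_j-x_i)^\beta,\qquad h(t)=\frac{\sin(t/2)}t\,1_{|t|<2\pi},$$

and $h$ is even and log-concave. These spacings all have the same mean, which tends to one by Proposition 6(iii). So the common limit is $Z$, and the normalisation of Proposition 6 agrees asymptotically with division by $\mathbb E(x_1-x_0)$.

Finally, $(\partial_{l+1}-\partial_l)H$ has mean zero and is at least $-2\beta/(x_{l+1}-x_l)$. It is therefore bounded in $L^1$. The vectors $e_{l+1}-e_l$ with $0\le l<k$ map to a basis of the space of the first $k$ spacings. The densities of those spacings are thus bounded in $W^{1,1}$, and convergence in total variation follows as before. Together with (2.9), this proves Theorem 2. ∎

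For the ensembles of Corollary 9, the factorisation $X=\xi^{-1/(2d)}Y$ shows that a rescaled bulk spacing of singular values tends to $\xi^{-1/(2d)}Z_1$. This determines at large $N$ the spacing law that [1] approached by a surmise.

## 6 Conclusions and outlook

Within the monotone class, a deformation of the WL ensembles can change the hard edge (at fixed $\nu$) and the bulk spacings only through a random local unit of length. Fat tails in these microscopic laws must come from that one variable. Ratios of small singular values, or of neighbouring spacings, cannot detect the deformation at large $N$. A test on data has to compare the scale across independent samples.

The weights $\exp(-\sum_i|x_i|^r)$ are monotone exactly when $r\ge1$. For Hermitian matrices at $\beta=2$, this is also the threshold below which the limit at the origin ceases to be the standard one [20]. In this family, monotonicity marks the true boundary of universality.

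Several questions remain open. Estimate (2.9) is quantitative, but the later arguments use compactness, so Theorems 1 and 2 come without a rate. Theorem 2 fixes the index, and does not assert convergence at a fixed energy. The soft edges, weights that are not monotone, and ensembles without invariance are not covered.

## Appendix A: Construction of the coupling

We prove Lemma 7, following the idea of [15]. Assume $|e|=1$. Let $h$ be smooth, bounded and non-decreasing, with bounded derivative.

Suppose first that both densities are smooth and positive. The optimal map $T$ for the quadratic cost is then a smooth diffeomorphism, and $DT$ is symmetric and positive definite [21]. Put $x'=T(x)$ and $t=e\cdot(x-x')$. Integration by parts, once in $x$ and once in $x'$, gives

$$\mathbb E[h(t)\,\partial_eH(x)]=\mathbb E\big[h'(t)(1-e\cdot DT\,e)\big],$$

$$\mathbb E[h(t)\,\partial_eH'(x')]=\mathbb E\big[h'(t)(e\cdot DT^{-1}e-1)\big].$$

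Each integrand on the right is bounded on one side, so expanding cutoffs and monotone convergence justify these identities. Since $e\cdot DT\,e+e\cdot DT^{-1}e\ge2$, we obtain

$$\mathbb E\big[h(t)\,(\partial_eH(x)-\partial_eH'(x'))\big]\le0.\tag{A.1}$$

In general, convolve both densities with Gaussians of variance $\epsilon$, and take a subsequential weak limit of the couplings as $\epsilon\to0$. The smoothed densities $\varrho_\epsilon$ converge to $\varrho=e^{-H}$ in $W^{1,1}$. Hence, for any bounded continuous vector field $\zeta$,

$$\|\nabla\varrho_\epsilon+\zeta\varrho_\epsilon\|_{L^1}\longrightarrow\mathbb E|\nabla H-\zeta|.$$

The right side can be made arbitrarily small, and the same holds for $H'$. So (A.1) passes to the limiting coupling, which depends on neither $e$ nor $h$. Letting $h$ increase to $1_{(0,\infty)}$ gives (4.1). ∎
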